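# Robust Bridging Capital in Evolving Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation model of Alaa, Ahuja and van der Schaar, agents meet followees of their followees with probability $\gamma$ and random agents otherwise. We ask whether a giant component, with link directions ignored, survives when links or agents are retained with an arbitrarily small probability. For a society with one type of agent and $L$ links per agent, the answer is complete. The network is robust to link failures if and only if $\gamma>0$ and $L\ge2$. It is robust to agent failures if and only if $\gamma>0$ and $L\ge3$. Yet any prescribed moment of the degree distribution is bounded once $\gamma$ is small, so robustness does not require the infinite variance that it requires under linear preferential attachment. For fixed $L\ge3$ and small $\gamma>0$, retaining a small fraction $s$ of the links leaves a component containing a fraction $s^{\Theta(1/\gamma)}$ of the agents. In societies with several types, one tolerant type with at least three links and $0<\gamma<1$ keeps a positive fraction of every type in a common component, however small its population share.

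## 1 Introduction

Bridging capital is the advantage that comes from connecting people who would otherwise be apart. Its value depends on the reliability of the connection, since ties lapse and people withdraw. A path between two communities is worth little if it disappears when a few of its members do.

Alaa, Ahuja and van der Schaar [1] study how social capital emerges in a growing network of agents of different types. Their Theorem 6 states that the network becomes connected exactly when some type is not fully homophilic and sometimes meets random agents. In that account *exploration* fills structural holes, while *opportunism*, the habit of following followees of followees, matters mainly for search time and popularity. This paper asks how far connectedness can be strengthened to withstand failures. The answer turns out to depend on opportunism.

### 1.1 A micro-foundational perspective of robustness

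Start at any agent and repeatedly move to the first agent it followed. This traces a line back to the first members of the society. Random failures cut the line in many places, but opportunistic newcomers repair it without intending to.

A newcomer who follows both ends of a failed link supplies a detour around it. A run of failed agents needs a longer detour. Each member of a chain of newcomers follows the previous member, then the agent on the line that the previous member reached, and then the next agent on the line. We call such a chain a *ladder*. Ladders are rare, but older parts of the line have had more time to acquire them. The probabilities that the repairs fail are therefore summable along the line.

### 1.2 Preview of the results

**1- Robust bridging:** In Section 3, we show that a tolerant type with at least three links and $0<\gamma<1$ holds a positive fraction of every type in one component, for all positive survival probabilities of agents and links. Two links suffice if only links fail.

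**2- The minimal conditions:** For societies with one type, we show in the same section that opportunism cannot be dropped and that the numbers two and three cannot be lowered.

**3- Robustness and popularity:** In Section 4, again for one type, we show that weak opportunism keeps any prescribed moment of popularity bounded. For at least three links and weak opportunism, we bound the giant component under link failures above and below by powers of the survival probability. Both exponents have order $1/\gamma$.

### 1.3 Related works

The usual explanation of robustness is infinite degree variance [2]. Bollobás and Riordan [3] proved that the Barabási–Albert graph is robust; its giant component occupies a fraction $\exp(-\Theta(1/s))$ when $s$ is the survival probability [4]. Hazra, van der Hofstad and Ray [5] computed the bond percolation threshold of affine preferential attachment. It is positive whenever the degree variance is finite.

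Zero thresholds with finite variance are known for ensembles with strong prescribed degree correlations [6], [7], and for self-similar ensembles [8]. The examples in [6] and [8] contain subgraphs of unbounded average degree. Here outdegrees are bounded, so every subgraph is sparse, and no correlations are prescribed.

The closest mechanism occurs in the deterministic pseudofractal network, where every link repeatedly acquires triangles. Dorogovtsev [9] found that its bond threshold is zero, and Hasegawa and Nemoto [10] that its site threshold is one. That network has infinite degree variance. Mann, Fang and Dobson [11] recently obtained positive site thresholds for evolving networks built from cliques.

Our repair of single links is a random version of the mechanism in [9]. Ladders, which repair failed agents, use a particular feature of [1]: the set of followees of followees is updated after every link. In the model of Jackson and Rogers [12], by comparison, search extends only one step beyond the randomly met agents.

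We also borrow three proof ideas. Young vertices serve as connectors between old ones in [13]. The evolution of squared component sizes in a growing graph appears in [14]. PageRank-like weights enter the analysis of trees grown by exploration in [15].

## 2 Model

### 2.1 The Birth and Meeting Processes

We use the model of [1]. Write $[t]=\{1,\dots,t\}$. Agent $t$ is born at date $t$. Types are drawn independently from a finite set $\Theta$, with type $k$ having probability $p_k>0$.

At date $t$, let $N(x)$ be the set of agents that $x$ followed by date $t-1$. Let $K(x)$ be the set of their followees, excluding $x$ and $N(x)$. Every agent $x\le t$ who is still searching has one meeting, and these meetings are independent given the past.

- If $x$ has type $k$ and $K(x)\ne\emptyset$, then with probability $\gamma_k$ it meets a uniform member of $K(x)$. The meeting is *opportunistic*.
- Otherwise it meets a uniform member of $[t]\setminus(\{x\}\cup N(x))$. The meeting is *exploratory*.

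Current followees are excluded from exploratory meetings, as in the appendices of [1]. There is no meeting at date 1.

### 2.2 The Linking Process

In [1], an agent follows the agent it meets if this raises its utility. We assume only the following about this rule.

- The decision depends on the types of the two agents and of the current followees.
- Every agent accepts its own type as a first followee.
- Nobody forms more than $\Lambda$ links, for a constant $\Lambda$.

Type $k$ is *tolerant* if its members follow the first $L_k$ agents they meet. It is *intolerant* if they follow the first $L_k$ agents of type $k$ they meet. These are the homophily indices $h_k=0$ and $h_k=1$ of [1]. Other types may have intermediate homophily.

The *homogeneous society* $\mathcal S(L,\gamma)$ has a single type. In it, agent $x\ge2$ forms its links at dates $x,\dots,x+L-1$, and each of its exploratory meetings is uniform over $x-1$ agents. Agent 1 follows $2,\dots,L+1$.

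### 2.3 The Failure Process

Each agent survives with probability $q\in(0,1]$ and each link with probability $s\in(0,1]$. These events are independent of each other and of network formation. Let $G^t(q,s)$ be the surviving network at date $t$. As in [1], components ignore link directions. Let $C^t(q,s)$ be the size of the largest component, and let $\deg^-_v(t)$ be the indegree of $v$ before failures.

**Definition 1.** A society is *robust to link failures* if, for every $s>0$,
$$\lim_{\varepsilon\downarrow0}\ \liminf_{t\to\infty}\ \mathbb P\big(C^t(1,s)\ge\varepsilon t\big)=1 .$$
It is *fragile to link failures* if $C^t(1,s)/t\to0$ in probability for some $s>0$. The corresponding notions for *agent failures* use $C^t(q,1)$.

## 3 Bridging capital, robustness and the strength of closure

### 3.1 Filling structural holes with unreliable ties

Fix a type $k$ that is tolerant or intolerant, and call its members *brokers*. Let $D$ be the set of types they accept. Thus $D=\Theta$ if $k$ is tolerant, and $D=\{k\}$ if it is intolerant.

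**Theorem 1** *(Opportunism creates robustness).* Suppose that $\gamma_k>0$, and that either $L_k\ge3$, or $L_k=2$ and $q=1$. Then there is $\zeta>0$, depending on the society, $q$ and $s$, with the following properties.

1. If $\gamma_k<1$, then with probability tending to one, some component of $G^t(q,s)$ contains at least $\zeta t$ agents of each type in $D$.
2. For any $\gamma_k\in(0,1]$ and $\varepsilon>0$, there is $M$ such that, for large $t$, with probability at least $1-\varepsilon$ some union of at most $M$ components contains at least $\zeta t$ agents of each type in $D$.

**Proof.** See Appendix A. ∎

Nothing is required of the other types beyond Section 2.2. They may be intolerant, have no opportunism, and form one link each. A tolerant group of any positive share, with three links and $0<\gamma_k<1$, still connects positive fractions of all of them at every level of damage.

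### 3.2 How much gregariousness is needed

**Theorem 2** *(Two links for ties, three for agents).* The society $\mathcal S(L,\gamma)$ is

- robust to link failures if $\gamma>0$ and $L\ge2$, and fragile to them otherwise;
- robust to agent failures if $\gamma>0$ and $L\ge3$, and fragile to them otherwise.

**Proof.** See Appendix B. ∎

Thus for $L\ge3$ both percolation thresholds are discontinuous at $\gamma=0$. They are positive there and zero for every $\gamma>0$.

The case $L=2$ explains the need for a third link. An opportunistic agent with two links follows two agents who are already adjacent. It can replace the link between them, but if only agents fail, its arrival never joins two components.

## 4 Robustness and popularity capital

Opportunism also increases the popularity of old agents [1], so one might attribute Theorem 2 to heavy-tailed degrees. The next Theorem shows that the tails can be lighter than any given power.

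**Theorem 3** *(Weak opportunism creates little inequality).* In $\mathcal S(L,\gamma)$ with $0<\gamma\le1/L$, for every real $r\ge1$ there is $C$ such that
$$\mathbb E\big[\deg^-_v(t)^r\big]\le C\,(t/v)^{3L^3\gamma r}\qquad\text{for all }v\le t .$$
In particular, $\sup_t \frac1t\sum_{v\le t}\mathbb E[\deg_v^-(t)^r]<\infty$ if $r<1/(3L^3\gamma)$.

**Proof.** See Appendix C. ∎

For example, let $r\ge1$ and $0<\gamma<1/(81r)$. Then $\mathcal S(3,\gamma)$ has outdegree three, a bounded $r$-th degree moment, and both thresholds equal to zero.

Light tails do limit how much of the network stays connected.

**Theorem 4** *(Size of the surviving component).*

1. In Theorem 1, if $L_k\ge3$ and $q=1$, one can take $\zeta=c_0\,s^{800\Lambda/(\gamma_kp_k)}$, with $c_0>0$ independent of $s$.
2. In $\mathcal S(L,\gamma)$, if $\gamma>0$ and $1<r<1/(3L^3\gamma)$, then $\limsup_t\mathbb E[C^t(q,s)]/t\le C(qs)^{r-1}$, with $C$ independent of $q$ and $s$.

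**Proof.** See Appendix D. ∎

Taking $r=1/(4L^3\gamma)$ gives the following.

**Corollary 1.** In $\mathcal S(L,\gamma)$ with $L\ge3$ and $0<\gamma\le1/(8L^3)$, there are $c_0,C>0$ such that, for all $s\in(0,1]$,
$$c_0\,s^{800L/\gamma}\le\liminf_{t\to\infty}\frac{\mathbb E\,C^t(1,s)}t\le\limsup_{t\to\infty}\frac{\mathbb E\,C^t(1,s)}t\le C\,s^{1/(8L^3\gamma)} .$$

For fixed $L$, the order $1/\gamma$ of the exponent therefore cannot be improved. For sufficiently small $s$, the surviving fraction exceeds that of the Barabási–Albert graph [4], although the degrees here have finite variance.

## 5 Conclusions

In the homogeneous version of the model of [1], any positive opportunism removes the percolation threshold, provided agents form two links (for link failures) or three (for agent failures). With several types, tolerant agents who form three links and mix opportunism with exploration create bridges that withstand both kinds of failure.

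The results are asymptotic, and the surviving fraction can be very small. We have not determined its order for agent failures, or for link failures when $L=2$. At $\gamma_k=1$ we have proved only the second statement of Theorem 1.

## Appendix A: Proof of Theorem 1

Condition on a type sequence whose frequencies converge to $(p_l)$, as they do almost surely. Put $p_*=\min_lp_l$. The constant $\zeta$ will not depend on this sequence.

### A.1 Lines

Let $\pi(x)$ be the first followee of $x$, provided that it is older than $x$ and is followed by date $2x$. Otherwise put $\pi(x)=0$. An agent only explores before its first link, so the variables $\pi(x)$ are independent.

Call $y$ *eligible* for $x$ if $x$ would accept $y$ as its first followee. Choose $x_0\ge2$ so that the following hold for all $x\ge x_0$.

- Every type has at least $p_*x/2+1$ members in $[x]$.
- At least a third of the eligible agents below $x$ are at most $x/2$.

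For $x\ge x_0$, the probability $\mathbb P(\pi(x)=y)$ is the same for all eligible $y<x$, by symmetry. Moreover,
$$\frac1x\le\mathbb P(\pi(x)=y)\le\frac2{p_*x},\qquad \mathbb P(\pi(x)=0)\le\frac Cx. \tag{A.1}$$
The lower bound comes from the meeting at birth. For the last bound, each meeting yields the first link with probability at least $p_*/2$. Hence
$$\mathbb P(\pi(x)=0)\le(1-p_*/2)^x+\sum_{j\ge0}(1-p_*/2)^j\frac j{x-1}.$$

The *line* of $u$ consists of the positive terms of the sequence $u_0=u$, $u_{i+1}=\pi(u_i)$, where $\pi(0)=0$. Its members other than $u$ are the *ancestors* of $u$. If $u$ has a type in $D$, so do its ancestors.

**Lemma A.1.**

(i) For $\nu>0$, put $\lambda_\nu=(2+2^{-\nu})/3<1$. Then $\mathbb E[u_i^\nu\mathbf 1\{u_i\ge x_0\}]\le\lambda_\nu^iu^\nu$.

(ii) Uniformly in $u\le t$, the line has at most $t^{1/4}$ members with probability $1-o(1)$.

(iii) Uniformly in $u>M$, the probability that the line has no surviving member in $[M]$ tends to zero as $M\to\infty$.

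**Proof.** For $x\ge x_0$ we have $\mathbb P(\pi(x)\le x/2)\ge1/3$. This gives (i). Fewer than $x_0$ members of a line are below $x_0$, so (i) with $\nu=1$ gives (ii).

For (iii), let $x_0\le m<u$, and consider the step at which $(u_i)$ first enters $[0,m]$. By (A.1), it lands in $[0,\sqrt m]$ with probability at most $C'/\sqrt m$. Apply this to $m=M,M^{1/2},\dots,M^{2^{1-j}}$. For large $M$, the line has at least $j$ members in $[M]$, except with probability at most $jC'M^{-2^{-j}}$. Any $j$ members all fail with probability $(1-q)^j$. Let $M\to\infty$, and then $j\to\infty$. ∎

### A.2 A coupling

Put $\sigma=\gamma_k/(2\Lambda)$. Independently give each broker a uniform *instruction* $I\in\{1,2,3\}$ and two coins with heads probability $\sigma$. The coins govern two of its meetings.

- At the meeting immediately after its first link, the *target* is the $I$-th followee of its first followee.
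- At the meeting immediately after its second link, the *target* is the first followee of its second followee.

At either meeting $|K(x)|\le2\Lambda$. If the target $y$ exists and lies in $K(x)$, the prescribed meeting distribution $\mu$ therefore gives it mass at least $\sigma$. In that case, let the broker meet $y$ on heads and sample from $(\mu-\sigma\mathbf 1_y)/(1-\sigma)$ on tails. In all other cases it samples from $\mu$.

Each coin is used at most once, so the network has its original law.

Sample in advance the survival of every agent and of its first, second, and later links. A broker has *label* $I$ if its first coin is heads, and no label otherwise. It is *sound* if its second coin is heads and it and its first three links are marked as surviving.

Each label has probability $\sigma/3$. Soundness has probability $\psi=\sigma qs^3$. For a broker $x$, the value $\pi(x)$, the label and soundness are independent. Let $\omega_x$ collect $\pi(x)$ and all instructions, coins and survival marks of $x$. The variables $\omega_x$ are independent.

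### A.3 Detours

Fix a large $t$, and define
$$B_j=\Big(\frac t{2\cdot6^j},\frac t{6^j}\Big],\qquad J(v)=\big\lfloor\log_6\sqrt{t/v}\big\rfloor,\qquad \kappa=\frac{\sigma p_k}{12}.$$
For $0\le j<J(v)$, every member of $B_j$ exceeds $3\sqrt{tv}\ge3v$. It also exceeds three times any member of $B_{j+1}$. Writing such a block as $(n/2,n]$, we have $n\ge6\sqrt t$. Hence, for large $t$,
$$\text{the block contains at least }p_kn/4\text{ brokers outside any given set of }t^{1/4}\text{ agents.}\tag{A.2}$$

A *chain at $v$* is a sequence of brokers $x_1<\dots<x_m$ in distinct blocks $B_j$ with $0\le j<J(v)$, such that $\pi(x_1)=v$ and $\pi(x_{i+1})=x_i$. The two coin-governed meetings of $x_i$ follow immediately on its first link whenever the first target is accepted. They then occur by date $2x_i+2\le3x_i$, before $x_{i+1}$ is born.

A *ladder* is a chain of sound brokers with labels $1,3,3,\dots$. Let $H(v)$ be the greatest length of a ladder at $v$, or zero if there is none. Call $v$ *stuck* if it has more than $H(v)$ ancestors and its first $H(v)$ ancestors all fail.

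**Lemma A.2.** There are $A\ge1$ and $c>0$, independent of the type sequence, such that the following hold for large $t$ and all $v\le t$ with type in $D$.

(a) If $v$ survives, is not stuck, and has a surviving ancestor, then it is connected to its nearest surviving ancestor in $G^{3t}(q,s)$.

(b) Let $F$ be the forest on $[t]$ with edges $\{x,\pi(x)\}$ for $\pi(x)\ne0$. Whether $v$ is stuck is determined by the ball of radius $J(v)+1$ around $v$ in $F$, with its birth dates and marks.

(c) Given the line of any $u\le t$, if that line contains $v$ and has at most $t^{1/4}$ members, then $v$ is stuck with conditional probability at most $A(v/t)^c$.

**Proof.** (a) Let $v_g$ be the nearest surviving ancestor. Since $v$ is not stuck, $g\le H(v)$, so there is a ladder $x_1,\dots,x_g$.

The second followee of $x_1$ is $v_1$. If $g>1$, its third is $v_2$. Inductively, for $i\ge2$ the second followee of $x_i$ is the third followee of $x_{i-1}$, namely $v_i$. If $i<g$, its third followee is $v_{i+1}$.

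Each of these targets lies in $K(x_i)$ when needed: the link leading to it has already been formed, and it is older than the current followees of $x_i$. Its type lies in $D$, so it is accepted. Thus the path $v,x_1,\dots,x_g,v_g$ is present and survives. If $q=1$, then $g=1$ and no third link is used.

(b) A chain at $v$ has length at most $J(v)$, so this follows from the definition.

(c) Expose the blocks from oldest to youngest. Extend one ladder whenever possible, using only brokers off the line. By (A.1), each such broker in $(n/2,n]$ extends it with probability at least $\sigma\psi/(3n)$, independently. By (A.2), each block succeeds with conditional probability at least $\chi=1-e^{-\kappa\psi}$.

The resulting length $H'\le H(v)$ dominates $\mathrm{Bin}(J(v),\chi)$. It is independent of the survival marks on the line. The probability of being stuck is therefore at most
$$\mathbb E(1-q)^{H'}\le(1-q\chi)^{J(v)}.$$
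This has the required form because $J(v)\ge\log_6\sqrt{t/v}-1$. ∎

### A.4 Counting connected agents

The rest of this Appendix uses only properties (a)–(c) of being stuck. Put
$$\delta=\Big(\frac{q(1-\lambda_c)}{8A}\Big)^{1/c},\qquad \eta=\frac{qp_*\delta}8. \tag{A.3}$$
For $l\in D$, let $U_l$ be the set of type-$l$ agents born by date $\delta t$, and let $u\in U_l$.

Sum (c) along the line of $u$ and use Lemma A.1(i) and (ii). Members below $x_0$ contribute $o(1)$. Uniformly in $u$,
$$\mathbb P(\text{some }u_i\text{ is stuck})\le\frac{A\delta^c}{1-\lambda_c}+o(1)=\frac q8+o(1).$$
In the same way, for a fixed integer $R\ge1$,
$$\mathbb P(\text{some }u_i\text{ with }i>R\text{ or }u_i\le t/R\text{ is stuck})\le\frac{A\lambda_c^R}{1-\lambda_c}+\frac{AR^{-c/2}}{1-\lambda_{c/2}}+o(1). \tag{A.4}$$

Let $Y_u$ indicate that $u$ survives and that no $u_i$ with $i\le R$ and $u_i>t/R$ is stuck. Then $\mathbb EY_u\ge3q/4$ for large $t$. We claim that, for each fixed $R$,
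$$\mathbb P\Big(\sum_{u\in U_l}Y_u\ge q|U_l|/3\Big)\to1. \tag{A.5}$$

By (b), $Y_u$ is determined by the marked ball of radius $2R+1$ around $u$ in $F$. Put $Y'_u=Y_u$ if all vertices of this ball have $F$-degree at most $\Delta$, and $Y'_u=0$ otherwise.

The number of children of $y$ in $F$ is a sum of independent indicators with mean $O(1+\log(t/y))$. Hence $\mathbb E\sum_y\deg_F(y)^2\le Ct$. The expected number of vertices of degree above $\Delta$ is thus at most $Ct/\Delta^2$. By Cauchy–Schwarz, adding all neighbors to a random set $S$ increases its expected size by at most $\sqrt{Ct\,\mathbb E|S|}$. Applying this $2R+1$ times shows that
$$\mathbb E\sum_{u\in U_l}Y'_u\ge q|U_l|/2$$
for a sufficiently large constant $\Delta$ and all large $t$.

Changing $\omega_x$ affects only $x$ and its old and new parents. If $Y'_u=1$ and the ball around $u$ contains none of these three vertices, then $Y'_u$ remains one. At most $d=3(\Delta+1)^{2R+1}$ agents with $Y'_u=1$ have one of them in their ball. So the sum changes by at most $d$. McDiarmid's inequality [16] bounds the probability of falling $a$ below the mean by $\exp(-2a^2/(td^2))$. This proves (A.5).

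Call $u$ *exceptional* if $Y_u=1$ but its component in $G^{3t}(q,s)$ misses $[M]$. By (a), an exceptional $u$ satisfies $u>M$, and either the event in (A.4) occurs or its line has no surviving member in $[M]$. By Lemma A.1(iii), this has arbitrarily small probability when $R$, $M$ and then $t$ are large.

Given $\varepsilon>0$, Markov's inequality lets us choose $R$ and $M$ so that, with probability at least $1-\varepsilon$, there are at most $qp_*\delta t/24$ exceptional agents. Combine this with (A.5). With probability at least $1-\varepsilon-o(1)$, the components meeting $[M]$ together contain at least $2\eta t$ agents of each type in $D$.

### A.5 Merging the components

Suppose that $\gamma_k<1$. Among these at most $M$ components, keep those with at least $\eta t/M$ agents whose types lie in $D$. The kept components together contain at least $\eta t$ agents of each type in $D$.

Fix two of them. A broker born in $(3t,4t)$ may follow a member of the first at birth, follow a member of the second at the next date, and survive along with both links. Given the earlier history of the network and its failures, this has probability at least
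$$qs^2(1-\gamma_k)\big(\eta/(4M)\big)^2 .$$
There are order $t$ such brokers whose first two dates do not overlap. Hence all pairs of kept components are joined by date $4t$, with probability tending to one.

Components only grow, and $\eta$ does not depend on $\varepsilon$. Both statements therefore hold with $\zeta=\eta/5$, conditionally on the types. The choice of $M$ depends on the type sequence only through $x_0$, which is almost surely finite. Averaging over the types completes the proof. ∎

## Appendix B: Proof of Theorem 2

Robustness follows from Theorem 1. We prove fragility in the remaining cases.

### B.1 The case $\gamma=0$ or $L=1$

All meetings are exploratory, so different agents choose independently. An agent $x\ge2$ follows a given agent with probability at most $L/(x-1)$. It follows two given agents with probability at most $(L/(x-1))^2$. Every link $x\to y$ satisfies $y\le x+L$.

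Put $a_{xy}=2L(L+1)/\max(x,y)$. Summing over orientations, a given self-avoiding path of length $m$ is present and survives with probability at most $(2qs)^m\prod a_{xy}$. This also covers the links of agent 1, for which $a_{xy}\ge1$.

Since $\sum_y y^{-1/2}/\max(x,y)\le4x^{-1/2}$, Schur's test bounds the operator norm of $(a_{xy})$ by $8L(L+1)$. Counting connected pairs gives
$$\mathbb E\big[C^t(q,s)^2\big]\le t\sum_{m\ge0}\big(16L(L+1)qs\big)^m .$$
This is $O(t)$ when $qs$ is small, which proves both kinds of fragility.

### B.2 The case $L=2$, with agent failures

The final links can be generated in birth order. At step $n+1\ge4$, the new agent chooses $y$ uniformly in $[n]$. With probability $\gamma$, it then chooses $y'$ uniformly among the followees of $y$ other than itself. Otherwise $y'$ is uniform in $[n+2]\setminus\{n+1,y\}$.

Let $d_n(v)$ count the followers of $v$ in $[n]$. Only agent $n$ can already follow $n+1$. With $\beta=(1+\gamma)/4$, it follows that for $v\le n$,
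$$\mathbb P(v\in\{y,y'\}\mid\text{past})\le\frac{2-\gamma+\gamma(d_n(v)+1)/2}n\le\frac{\beta(8+d_n(v))}n. \tag{B.1}$$

**Suppose first that $\gamma<1$.** Discard all agents $x\le\sqrt t$, and every $x$ who follows $x+1$. Call the remaining survivors *active*. For a component $Q$ of the graph induced by the active agents in $[n]$, let $w(Q)=\sum_{v\in Q}(8+d_n(v))$.

Fix $T\ge1$, and put
$$g(w)=\min(w,T),\qquad f(w)=w\,g(w),\qquad\Phi_n=\sum_Qf(w(Q)).$$
Considering $w<T$ and $w\ge T$ separately shows that $w\,(g(w+w')-g(w))\le g(w)g(w')$. Hence
$$f(w+w')\le f(w)+f(w')+2g(w)g(w'). \tag{B.2}$$

Let $g_1,g_2$ be the values of $g(w(Q))$ for the components of $y,y'$. Use zero for an agent that is not an active member of $[n]$.

If the new agent is inactive, it adds at most two units of weight and merges nothing. If it is active, it adds at most eleven units. It can merge two existing components only by exploring, because after an opportunistic choice $y$ and $y'$ are adjacent. By (B.2),
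$$0\le\Phi_{n+1}-\Phi_n\le121+2(g_1+g_2)+\mathbf 1\{n+1\text{ survives}\}\big(20(g_1+g_2)+2g_1g_2\mathbf 1\{\text{it explores}\}\big).$$

Write $X_n=\Phi_n/n$. By (B.1), the conditional mean of $g_1+g_2$ is at most $\beta X_n$. Under exploration each ordered pair has probability at most $n^{-2}$, so the conditional mean of $g_1g_2\mathbf 1\{\text{it explores}\}$ is at most $(X_n/8)^2$. Therefore
$$\mathbb E[\Phi_{n+1}-\Phi_n\mid\text{past}]\le121+(2\beta+10q)X_n+qX_n^2. \tag{B.3}$$

Let $X_*=200/(1-2\beta)$, and choose $q>0$ with $10qX_*+qX_*^2\le78$. Neither choice depends on $T$. While $X_n\le X_*$, the right side of (B.3) is at most $X_*-1$.

The increments of $\Phi$ are bounded in terms of $T$, and $\Phi_{\lfloor\sqrt t\rfloor}=0$. Stop the process when $X_n$ first exceeds $X_*$. By Azuma's inequality, it stops at step $n$ with probability at most $e^{-c'n}$, for some $c'>0$. Summing over $n\ge\sqrt t$ shows that $\Phi_t\le X_*t$ with probability tending to one. On this event, at most $X_*t/T$ agents lie in active components of size at least $T$.

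It remains to restore the discarded agents. By (B.1), the mean of $d_t(v)$ given the first $v$ steps is $O(\sqrt{t/v})$. An agent $v>\sqrt t$ is discarded with probability at most $1/(v-1)$. So the total number $Z$ of discarded agents and their incident links has mean $O(t^{3/4})$. With probability tending to one,
$$C^t(q,1)\le X_*t/T+Z+T(Z+1).$$
Since $T$ is arbitrary, $C^t(q,1)/t\to0$ in probability.

**Suppose now that $\gamma=1$.** Agents $1,2,3$ all follow each other, and all later links go to older agents. Discard nobody and take $T=\infty$. No second link is exploratory, so (B.3) holds without its quadratic term. It follows that
$$\mathbb E[C^t(q,1)^2]\le\mathbb E\Phi_t=O(t^{1+10q}),$$
which is $o(t^2)$ for $q<1/10$. ∎

## Appendix C: Proof of Theorem 3

For each of the $L$ meetings of an agent $x\ge2$, independently order the other living agents at random. An exploratory meeting selects the first agent in that order who is not a followee. This agent is among the first $L$ entries. Let $U(x)$ be the set of these entries over all $L$ meetings. Then $\mathbb P(y\in U(x))\le L^2/(x-1)$.

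Also sample in advance the coins that select opportunism at meetings $2,\dots,L$. Their number of successes is $X_x\sim\mathrm{Bin}(L-1,\gamma)$. Tracing opportunistic meetings backwards gives the following fact.

$(*)$ For every link $x\to a$ with $x\ge2$, there is a directed path of length at most $X_x$ from a member of $U(x)$ to $a$. All its links were formed earlier than $x\to a$.

Call $x$ *irregular* if $x=1$ or $\max U(x)>x-L^2$. These events are independent and have probability $O(1/x)$. A link increases the birth date by at most $L$. Thus, by $(*)$, a regular agent follows only older agents.

Fix $v$. Let $b$ be the largest integer in $[v]$ such that no agent in $[b-L,b-1]$ is irregular. Then no agent below $b$ follows an agent at or above $b$.

If $v-b\ge jL$, each of $j$ specified disjoint intervals of length $L$ contains an irregular agent. All but a bounded number of these intervals do so with probability at most $1/2$. Hence every moment of $v-b$ is bounded uniformly in $v$.

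Put $z=L\gamma\le1$. Define $\phi(x)=0$ for $x<b$. Define $\phi(x)=1$ for $b\le x\le v$ and for irregular $x>v$. For regular $x>v$, define recursively
$$\phi(x)=\min\Big\{1,\ z^{1-X_x}\max_{y\in U(x)}\phi(y)\Big\}.$$

We claim that $\phi(x)\ge z\phi(a)$ for every link $x\to a$, by induction on the date of the link. This is immediate if $x<b$ or $\phi(x)=1$. Otherwise, $(*)$ and the induction hypothesis give $y\in U(x)$ with $\phi(y)\ge z^{X_x}\phi(a)$, and the claim follows. In particular,
$$\deg_v^-(t)\le W_t/z,\qquad\text{where }W_t=\sum_{x\le t}\phi(x).$$

We have $\mathbb Ez^{-X_x}\le(1+1/L)^{L-1}\le e$. For $n\ge v$, conditioning on the orders and coins of the first $n$ agents gives
$$\mathbb E[\phi(n+1)\mid\text{past}]\le\frac{eL^3\gamma W_n+C}{n}.$$

Put $\alpha=3L^3\gamma r$. Use $(W+\phi)^r-W^r\le r\phi(W+1)^{r-1}$ for $0\le\phi\le1$. Since $e<3$, the lower-order terms can be absorbed, giving
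$$\mathbb EW_{n+1}^r\le(1+\alpha/n)\,\mathbb EW_n^r+C'/n .$$
The initial value $W_v=v-b+1$ has bounded moments, so $\mathbb EW_t^r\le C''(t/v)^\alpha$. Summing over $v$ gives the last statement of the Theorem. ∎

## Appendix D: Proof of Theorem 4

### D.1 The lower bound

We use Appendix A with a different definition of being stuck. A *copy chain* is a chain whose labels form a nonempty initial segment of $1,1,2,2,2,\dots$. Its members need not be sound. Call $v$ stuck if no copy chain at $v$ ends in a sound broker. We verify properties (a)–(c) of Lemma A.2.

Suppose that $v$ has an ancestor. In a copy chain, $x_1$ follows $v$ and $v_1$. By induction, each later member has $v$ as its second followee. If such a member is sound, its third followee is $v_1$. So a sound last member connects $v$ to $v_1$. Since $q=1$, this proves (a). Property (b) holds as before.

For (c), expose parents and labels block by block, from oldest to youngest, using only brokers off the line. Do not expose soundness. Let $Z$ count $v$ and all last members of copy chains found so far. Each of these $Z$ agents determines one label that extends its chain.

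Each available broker in the next block $(n/2,n]$ extends some chain with probability at least $\sigma Z/(3n)$, independently. By (A.2), the increase in $Z$ dominates a binomial variable $X$ with mean $\mu\ge\kappa Z$. By Cauchy–Schwarz,
$$\mathbb E\frac X{Z+X}\ge\frac{\mu^2}{\mathbb E[X(Z+X)]}\ge\frac\mu{Z+\mu+1}\ge\frac\kappa3 .$$
After all the blocks have been exposed, we therefore have $\mathbb E[1/Z]\le(1-\kappa/3)^{J(v)}$.

Now expose soundness. Since $Z\psi(1-\psi)^{Z-1}\le1$ and $6\log6<11$,
$$\mathbb P(v\text{ is stuck}\mid\text{line})\le\mathbb E(1-\psi)^{Z-1}\le\frac{(1-\kappa/3)^{J(v)}}\psi\le\frac2{\sigma s^3}\Big(\frac vt\Big)^{\kappa/11}.$$
Thus (c) holds with $A=2/(\sigma s^3)$ and $c=\gamma_kp_k/(264\Lambda)$. By (A.3), $\zeta=\eta/5$ is a constant multiple of $s^{3/c}$, and $3/c\le800\Lambda/(\gamma_kp_k)$.

### D.2 The upper bound

Put $\Delta=1/(16Lq^2s^2)$. Call an agent a *hub* if its indegree at date $t$ exceeds $\Delta$. Let $S$ consist of the hubs and their neighbors. By Theorem 3,
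$$\mathbb E|S|\le(L+2)\Delta^{1-r}\sum_{v\le t}\mathbb E[\deg_v^-(t)^r]\le C(qs)^{2r-2}t .$$

Condition on the network. Let $P$ be its directed adjacency matrix, with the rows and columns of hubs set to zero. Its row sums are at most $L$ and its column sums are at most $\Delta$. Thus $B=P+P^{\mathsf T}$ has operator norm at most $2\sqrt{L\Delta}=1/(2qs)$.

Every agent in a surviving component that contains a hub either lies in $S$ or reaches $S$ through non-hubs. The expected number of such agents is at most
$$\sum_{m\ge0}(qs)^m\,\mathbf 1^{\mathsf T}B^m\mathbf 1_S\le2\sqrt{t|S|}.$$
Likewise, the squared sizes of the components without hubs have expected sum at most $\sum_m(qs)^m\mathbf 1^{\mathsf T}B^m\mathbf 1\le2t$. Hence
$$\mathbb E\,C^t(q,s)\le2\sqrt{t\,\mathbb E|S|}+\sqrt{2t}\le C'(qs)^{r-1}t+\sqrt{2t}.\qquad∎$$

## References

[1] A. M. Alaa, K. Ahuja and M. van der Schaar, "A micro-foundation of social capital in evolving social networks," arXiv:1511.02429, 2015.

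[2] R. Cohen, K. Erez, D. ben-Avraham and S. Havlin, "Resilience of the Internet to random breakdowns," *Phys. Rev. Lett.* 85, 2000.

[3] B. Bollobás and O. Riordan, "Robustness and vulnerability of scale-free random graphs," *Internet Math.* 1, 2003.

[4] O. Riordan, "The small giant component in scale-free random graphs," *Combin. Probab. Comput.* 14, 2005.

[5] R. Hazra, R. van der Hofstad and R. Ray, "Percolation on preferential attachment models," arXiv:2312.14085.

[6] A. Vázquez and Y. Moreno, "Resilience to damage of graphs with degree correlations," *Phys. Rev. E* 67, 2003.

[7] S. G. Balogh, G. Palla and I. Kryven, "Networks with degree-degree correlations is a special case of edge-coloured random graphs," arXiv:2008.10506.

[8] M. Á. Serrano, D. Krioukov and M. Boguñá, "Percolation in self-similar networks," *Phys. Rev. Lett.* 106, 2011.

[9] S. N. Dorogovtsev, "Renormalization group for evolving networks," *Phys. Rev. E* 67, 2003.

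[10] T. Hasegawa and K. Nemoto, "Hierarchical scale-free network is fragile against random failure," arXiv:1312.2336.

[11] P. Mann, L. Fang and S. Dobson, "Exact solutions for models of evolving clustered networks with addition and deletion via age-resolved message passing," arXiv:2609.18982.

[12] M. O. Jackson and B. W. Rogers, "Meeting strangers and friends of friends: How random are social networks?" *Amer. Econ. Rev.* 97, 2007.

[13] S. Dommers, R. van der Hofstad and G. Hooghiemstra, "Diameters in preferential attachment models," *J. Stat. Phys.* 139, 2010.

[14] D. S. Callaway, J. E. Hopcroft, J. M. Kleinberg, M. E. J. Newman and S. H. Strogatz, "Are randomly grown graphs really random?" *Phys. Rev. E* 64, 2001.

[15] S. Banerjee, S. Bhamidi and X. Huang, "Co-evolving dynamic networks," arXiv:2203.11877.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.
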